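# AUC: the Most Discriminating of All Single-Number Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) is known to be more discriminating than accuracy. Could some other measure be more discriminating still? We compare measures by the number of test examples they need, in the worst case, to separate a classifier from a rival that is never more accurate and is $\varepsilon$ less accurate at some cutoff. Every real-valued function of the ranked list may compete. We prove that, near every nondegenerate ROC curve and for every class ratio, each measure needs order $\varepsilon^{-4}$ examples, and that AUC attains the exact optimal constant. A direct comparison of two curves needs only order $\varepsilon^{-2}$, so using a single number squares the sample size. We also prove uniqueness: a measure as discriminating as AUC must asymptotically order classifiers as AUC does, even when their ROC curves cross. For concave ROC curves AUC can be beaten. The optimal order is then $\varepsilon^{-3}$, and we construct a measure that attains it.

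## 1 Introduction

Classifiers are usually compared by computing one number for each on a test set. Accuracy, AUC, average precision and many other measures serve this purpose. Ling, Huang and Zhang [2003] asked how one measure can be proved better than another. They required the better measure to be *consistent* with the other and *more discriminating*. By counting pairs of balanced ranked lists, they showed that AUC is better than accuracy.

Is there a best measure? Counting cannot tell us, since breaking the ties of AUC arbitrarily already gives a better measure under that criterion. A difference between two measured values is useful only if it exceeds the sampling noise. Bradley [1997] and Rosset [2004] gave evidence that AUC does better than accuracy in this respect too. Beam [2023] defined the resolving power of a measure along a prescribed sequence of improving classifiers, and compared particular measures by simulation. Meanwhile, Hand [2009] argued that AUC is an incoherent way to choose between crossing ROC curves, and Flach *et al.* [2011] defended it as an average over cutoffs. None of these works bounds what an arbitrary measure can do.

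The closest result that we know is due to Doksum [1966]; see also [Holm, 1971]. It gives a minimax property of the Wilcoxon statistic, which is AUC, over one-sided alternatives at a given Kolmogorov distance from the null hypothesis. In our terms, this compares a classifier with one fixed baseline, random guessing. In that problem the competing statistics must be restricted, because the Kolmogorov–Smirnov statistic needs only order $\varepsilon^{-2}$ examples. An evaluation measure, however, must serve all baselines at once. We show that this requirement makes AUC optimal with no restriction on its competitors.

We obtain four results. First, no measure is more discriminating than AUC in the local minimax sense, even by a constant factor. Second, single numbers need quadratically more data than pairwise comparisons. This loss occurs on independent test sets, so it differs from the loss of pairing information studied by Zhang *et al.* [2026]. Third, optimality on pairs where one classifier is indisputably better forces the verdict of AUC on pairs whose curves cross. This characterizes AUC without assuming any form of linearity. Fourth, we find the optimal rate for concave ROC curves, such as those of calibrated classifiers, together with a measure that attains it.

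## 2 Criteria for Comparing All Evaluation Measures

We begin with an example, and then give the definitions and state the theorems.

### 2.1 AUC vs Other Measures

Table 1 shows two ranked lists, with scores increasing to the right. Classifier 1 is at least as accurate as Classifier 2 at every cutoff. At the middle cutoff both have accuracy $8/12$. When the top eight examples are called positive, the accuracies are $10/12$ and $6/12$, a gap of $\varepsilon=1/3$.

| | Ranked list | AUC |
|---|---|---|
| Classifier 1 | − − − − + + − − + + + + | 32/36 |
| Classifier 2 | − − + + − − − − + + + + | 28/36 |

Table 1: Two lists that differ by an exchange of adjacent blocks

AUC notices the improvement, but it changes by only $\varepsilon^2=1/9$. Its noise on $n$ examples has order $n^{-1/2}$, so it needs order $\varepsilon^{-4}$ examples. Accuracy at the right cutoff needs only order $\varepsilon^{-2}$, but it misses improvements elsewhere. One might hope for a nonlinear measure with the advantages of both. We will prove that none exists.

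### 2.2 ROC Regions and Improvements

A test set has $n_0=pn$ positive and $n_1=qn$ negative examples, drawn independently. Here $p\in(0,1)$ is a fixed rational number, $q=1-p$, and $n$ runs through the values for which $pn$ is an integer. Scores have continuous distributions in both classes; ties may be broken at random.

We draw the ROC curve with specificity $x$ and sensitivity $y$ as coordinates, and identify a classifier with the set of points under its curve. Thus a *region* is a closed set $D\subseteq[0,1]^2$ that contains $(1,0)$ and $(0,1)$ and is closed under decreasing either coordinate. Its area $|D|$ is the population AUC.

Transforming scores by their distribution functions gives independent uniform variables $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_0}$ such that, almost surely,

$$\text{positive } j \text{ is ranked above negative } i\iff (X_i,Y_j)\in D. \tag{1}$$

These comparisons determine the ranked list of labels. We write $P_D$ for its law.

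At the point $(x,y)$, the fraction of examples called positive is $t=py+q(1-x)$, and the accuracy is $py+qx$. We call $t$ the *cutoff*. Let $acc_D(t)$ be the largest accuracy of a point of $D$ with cutoff $t$.

The map $D\mapsto acc_D$ is a bijection onto the 1-Lipschitz functions $a$ on $[0,1]$ with $a(0)=q$ and $a(1)=p$. Such a function is realized by the score $-t$, where $t$ has density

$$\frac{1+a'}{2p}\ \text{ for positives},\qquad \frac{1-a'}{2q}\ \text{ for negatives}. \tag{2}$$

We have $A\supseteq B$ exactly when $acc_A\ge acc_B$. The change of coordinates has Jacobian $2pq$, which gives the familiar relation between area and average accuracy [Flach *et al.*, 2011]:

$$|A\triangle B|=\frac1{2pq}\int_0^1|acc_A-acc_B|\,dt. \tag{3}$$

We use $|A\triangle B|$ as the distance between regions. The space of regions is compact by the Arzelà–Ascoli theorem. We *interpolate* between regions by taking convex combinations of their accuracy curves.

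**Definition 1 (Improvement)** *A region $A$ is an $\varepsilon$-improvement on $B$ if $acc_A(t)\ge acc_B(t)$ for all $t$, and $acc_A(t)\ge acc_B(t)+\varepsilon$ for some $t$.*

### 2.3 Statistical Discriminancy of a Measure

A *measure* $M$ is a sequence of arbitrary real functions $M_n$ of ranked lists of length $n$. Fix $\delta\in(0,1/2)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ for normal quantiles, and put $z=z_\delta$.

**Definition 2 (Resolution)** *$M_n$ resolves $A$ from $B$, written $A\rhd B$, if some number $c$ satisfies*

$$P_A(M_n>c)\ge1-\delta\quad\text{and}\quad P_B(M_n>c)\le\delta.$$

In words, the error bar of $A$ lies above that of $B$. Then $A$ receives the higher value with probability at least $1-2\delta$, whether or not the two classifiers share a test set.

**Definition 3 (Cost)** *The cost $\kappa_M(R)$ of $M$ at a region $R$ is the infimum of the numbers $\kappa>0$ with the following property. There is a neighbourhood $U$ of $R$ such that, for all large $n$, $M_n$ resolves every $(\kappa/n)^{1/4}$-improvement between regions in $U$. If there is no such number, the cost is infinite.*

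So $M$ needs about $\kappa_M(R)\varepsilon^{-4}$ examples near $R$. A measure may be designed for one particular $R$, and a measure with a faster rate would have cost zero.

Let $f_R(x)$ and $g_R(y)$ be the lengths of the vertical and horizontal sections of $R$. For uniform $X$ and $Y$, put

$$V(R)=p\operatorname{Var}f_R(X)+q\operatorname{Var}g_R(Y),\qquad \kappa^*(R)=64\,pq\,z^2\,V(R).$$

The function $V$ is continuous. If $g_R$ is constant almost everywhere, then $f_R\in\{0,1\}$ almost everywhere. Hence $V(R)>0$ whenever $0<|R|<1$.

**Theorem 1 (Optimality)** *For every measure $M$ and every region $R$,*

$$\kappa_M(R)\ \ge\ \kappa_{AUC}(R)=\kappa^*(R).$$

**Theorem 2 (Uniqueness)** *Suppose that $\kappa_M(R)=\kappa^*(R)$ for all $R$. Then for each $\gamma>0$ and all large $n$, $M_n$ resolves $A$ from $B$ for every pair of regions with $|A|\ge|B|+\gamma$.*

Theorem 2 connects the two criteria of Ling *et al.*: being as discriminating as AUC implies being consistent with it. A measure whose large-sample limit reverses the AUC order on even one pair is strictly less discriminating than AUC somewhere. By Theorem 1, it is more discriminating nowhere.

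Call a region *concave* if its ROC curve, or equivalently its accuracy curve, is concave. Call it *smooth* if its accuracy curve has a 1-Lipschitz derivative. For an accuracy curve $a$ with least concave majorant $\bar a$, define

$$Q(a)=\int_0^1\bar a\,dt+\int_0^1(\bar a')^2\,dt-\max_t\,(\bar a-a). \tag{4}$$

As a measure, $Q$ is applied to the empirical accuracy curve of the list. Up to affine changes, its first term is the area under the ROC convex hull, and its second is the negative Brier score after isotonic calibration. The third term penalizes departures from concavity.

**Theorem 3 (Concave curves)** *There are constants $c_1,c_2>0$, depending only on $p$ and $\delta$, such that the following hold.*

*(a) If $n\ge1600\ln(4/\delta)\,\varepsilon^{-3}$, then $Q$ resolves every $\varepsilon$-improvement whose better region is concave.*

*(b) For small $\varepsilon$, if any function $M_n$ resolves all $\varepsilon$-improvements between smooth concave regions, then $n\ge c_1\varepsilon^{-3}$.*

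*(c) For all large $n$, AUC fails to resolve some $(c_2/n)^{1/4}$-improvement between concave regions. It resolves all $\varepsilon$-improvements between smooth regions once $n>9\ln(4/\delta)\,\varepsilon^{-3}$.*

Thus AUC still has the optimal rate on smooth curves, but it does not on concave curves with corners.

## 3 Numerical Illustration

Table 2 evaluates the constant of Theorem 1 for balanced classes, $\delta=0.05$ and the curves $f_R(x)=1-x^k$. The sample sizes come from the asymptotic formula, not from experiments.

| $k$ | AUC | $\kappa^*$ | $\kappa^*\varepsilon^{-4}$ at $\varepsilon=0.1$ | $\kappa^*\varepsilon^{-4}$ at $\varepsilon=0.02$ |
|---|---|---|---|---|
| 1 | 0.50 | 3.61 | $3.6\times10^4$ | $2.3\times10^7$ |
| 3 | 0.75 | 2.55 | $2.6\times10^4$ | $1.6\times10^7$ |
| 9 | 0.90 | 1.10 | $1.1\times10^4$ | $6.9\times10^6$ |

Table 2: Test set sizes needed by the best single-number measure

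For comparison, consider the *pairwise rule*, which looks at both empirical accuracy curves and picks the classifier with the larger maximum lead. By Corollary 1 below, $7.1\times10^5$ examples make this rule correct with probability at least $0.9$ at $\varepsilon=0.02$.

## 4 Formal Proofs

The lower bounds use a cycle of classifiers. Its steps alternate between an improvement, which the measure must notice, and a deterioration too small for any test to detect reliably. The threshold $c$ of Definition 2 must then increase all the way around the cycle, which is impossible.

Lemmas 1 and 2 collect elementary facts.

**Lemma 1** *Let $B\subseteq A$ be regions.*

*(a) If $A$ is an $\varepsilon$-improvement on $B$, then $|A|-|B|\ge\varepsilon^2/(4pq)$.*

*(b) If $A\setminus B$ contains the interior of an axis-parallel rectangle of width $\varepsilon/(2q)$ and height $\varepsilon/(2p)$, then $A$ is an $\varepsilon$-improvement on $B$.*

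*(c) $A$ is a $2pq(|A|-|B|)$-improvement on $B$.*

**Proof:** The function $acc_A-acc_B$ is nonnegative, 2-Lipschitz and zero at both ends. If it reaches $\varepsilon$, its integral is at least $\varepsilon^2/2$. With (3), this gives (a). Its maximum is at least its integral, which gives (c).

In (b), the lower left and upper right corners have the same cutoff, and their accuracies differ by $\varepsilon$. The upper corner is in $A$, and no point of $B$ with this cutoff lies beyond the lower corner. □

**Lemma 2** *(a) If $D_n\to D$, then under $P_{D_n}$ the variable $\sqrt{pqn}\,(AUC-|D_n|)$ converges in law to $N(0,V(D))$.*

*(b) With $P_D$-probability at least $1-\delta$, the empirical accuracy curve is uniformly within $e_n=2\sqrt{\ln(4/\delta)/n}$ of $acc_D$.*

**Proof:** (a) By (1), AUC is the average of the indicators of $(X_i,Y_j)\in D_n$. Its decomposition in the sense of Hoeffding [1948] is

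$$AUC-|D_n|=\frac1{n_1}\sum_i\big(f_{D_n}(X_i)-|D_n|\big)+\frac1{n_0}\sum_j\big(g_{D_n}(Y_j)-|D_n|\big)+\rho_n.$$

Here $\rho_n$ is an average of $n_0n_1$ bounded, centred, uncorrelated terms, so $E\rho_n^2=O(n^{-2})$. Lindeberg's theorem gives the claim.

(b) An empirical distribution function from $m$ observations has uniform error above $s$ with probability at most $2e^{-2ms^2}$ [Massart, 1990]. Apply this to each class with failure probability $\delta/2$. The two errors $s_0,s_1$ then satisfy $ps_0+qs_1\le e_n/2$. So each point of the empirical ROC curve is within $e_n/2$, in both cutoff and accuracy, of a point of the true curve. Finally, $acc_D$ is 1-Lipschitz. □

**Corollary 1** *If $n>64\ln(4/\delta)\,\varepsilon^{-2}$, the pairwise rule picks the better classifier in any $\varepsilon$-improvement with probability at least $1-2\delta$.*

**Proof:** With this probability, the better classifier has a maximum lead of at least $\varepsilon-2e_n$, and the other has a maximum lead of at most $2e_n$. The assumption says that $\varepsilon>4e_n$. □

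Write $A\approx B$ if the total variation distance between $P_A$ and $P_B$ is less than $1-2\delta$. The next lemma is where we use that a measure is a single number. It combines Le Cam's two-point argument with a form of transitivity familiar from semiorders [Luce, 1956].

**Lemma 3** *No region satisfies $D\rhd D$. If $A_2\rhd B_2\approx A_1\rhd B_1$, then $A_2\rhd B_1$. In particular, $\rhd$ is transitive.*

**Proof:** The first claim holds because $\delta<1/2$. Let $c$ and $c'$ be thresholds for $A_1\rhd B_1$ and $A_2\rhd B_2$, respectively. Then

$$P_{B_2}(M_n>c)>(1-\delta)-(1-2\delta)=\delta\ge P_{B_2}(M_n>c').$$

So $c<c'$, and $c$ is a threshold for $A_2\rhd B_1$. □

A *distortion* is a map $T(x,y)=(\varphi(x),\psi(y))$, where $\varphi$ and $\psi$ are continuous distribution functions that vanish at zero. Let $TD$ be the image of $D$ together with the left and bottom edges of the unit square. This is again a region.

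If $X\sim\varphi$ and $Y\sim\psi$, then $\varphi(X)$ and $\psi(Y)$ are uniform. Almost surely neither $X$ nor $Y$ falls in an interval on which its distribution function is constant. Therefore $P_{TD}$ is the law produced by (1) when $D$ is kept fixed and the $X_i,Y_j$ are drawn from $\varphi,\psi$. We call the joint law of these $n$ variables the *sampling law* of $T$. For every $D$, the total variation distance between $P_{TD}$ and $P_{T'D}$ is at most that between the sampling laws of $T$ and $T'$.

**Lemma 4** *Let $T_\theta$, $0\le\theta\le\tau$, be distortions, with $T_0$ the identity on the square. Let $B\subseteq E$ be regions. Assume the following.*

*(i) Some rectangular grid has $K\ge2$ cells with interiors in $E\setminus B$. Every $T_\theta$ maps each of them onto a rectangle of width at least $\varepsilon/(2q)$ and height at least $\varepsilon/(2p)$.*

*(ii) The sampling laws of $T_\theta$ and $T_{\theta'}$ are at total variation distance less than $1-2\delta$ whenever $|\theta-\theta'|\le\tau/(K-1)$.*

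*(iii) $M_n$ resolves all $\varepsilon$-improvements among the regions $T_\theta D$ with $B\subseteq D\subseteq E$.*

*Then $T_\tau E\rhd B$.*

**Proof:** Order the $K$ cells lexicographically by column and row. Put $D_0=B$ and $D_K=E$. For $0<k<K$, let $D_k$ be the smallest region containing $B$ and the first $k$ cells. These regions increase with $k$. Every earlier cell lies in an earlier column or a lower row than cell $k$, so $D_k\setminus D_{k-1}$ contains the interior of cell $k$. Since distortions are monotone in each coordinate, $T_\theta D_k\setminus T_\theta D_{k-1}$ contains the interior of the image of that cell.

Let $\theta_k=(k-1)\tau/(K-1)$. By Lemma 1(b), (i) and (iii),

$$T_{\theta_k}D_k\rhd T_{\theta_k}D_{k-1}\qquad(1\le k\le K).$$

By (ii), $T_{\theta_{k+1}}D_k\approx T_{\theta_k}D_k$ for $1\le k<K$. Repeated use of Lemma 3 gives $T_{\theta_K}D_K\rhd T_{\theta_1}D_0$, which is the claim. □

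We will use grids with cells of width $\ell/(2q)$ and height $\ell/(2p)$. A monotone curve in the square meets $O(1/\ell)$ cells. So, uniformly in $B$ and $E$, the number of cells with interiors in $E\setminus B$ is at least

$$\frac{4pq\,(|E|-|B|)}{\ell^2}-O(1/\ell). \tag{5}$$

To get the exact constant, we need the distortion that loses the most area per unit of statistical distance. This is the usual least favourable direction for estimating AUC [van der Vaart, 1998, Chapter 25]. Fix $R$ with $V=V(R)>0$, and put

$$u(x)=p\int_0^x(f_R-|R|),\qquad v(y)=q\int_0^y(g_R-|R|).$$

Both functions are concave and vanish at $0$ and $1$, so they are nonnegative. Also $|u'|\le p$ and $|v'|\le q$. The *drift of $R$* is the family of distortions

$$T_\theta(x,y)=\big(x-\theta u(x),\ y-\theta v(y)\big),\qquad 0\le\theta<1.$$

Each is a homeomorphism of the square, and $T_\theta D$ shrinks as $\theta$ grows.

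**Lemma 5** *Let $T_\theta$ be the drift of $R$.*

*(a) Every region $D$ satisfies $\big||T_\theta D|-|D|+\theta V\big|\le\theta|D\triangle R|+\theta^2$.*

*(b) Fix $\tau\in(0,1)$, $\kappa>0$ and*

$$\Delta>\frac{\tau V}{(1-\tau)^{5/2}}\sqrt{\frac{\kappa}{\kappa^*(R)}}. \tag{6}$$

*The following holds for all large $n$, uniformly in $M_n$, $B$ and $E$. If $B\subseteq E$, $|E|-|B|\ge\Delta$, and $M_n$ resolves all $(\kappa/n)^{1/4}$-improvements among regions lying between $T_\tau B$ and $E$, then $T_\tau E\rhd B$.*

**Proof:** (a) Integrate the Jacobian $(1-\theta u'(x))(1-\theta v'(y))$ over $D$. Then use $\iint_R(u'+v')=V$ and $|u'|+|v'|\le1$.

(b) We apply Lemma 4 with $\varepsilon=(\kappa/n)^{1/4}$ and $\ell=\varepsilon/(1-\tau)$. The drift multiplies side lengths by at least $1-\tau$, so (i) holds for large $n$. Condition (iii) follows from the hypothesis. By (5),

$$\frac{\tau}{K-1}\le\frac{h+o(1)}{\sqrt n},\qquad\text{where } h=\frac{\tau\sqrt\kappa}{4pq\,\Delta\,(1-\tau)^2}.$$

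It remains to check (ii). Take any sequences $\theta,\theta'\in[0,\tau]$ with $|\theta-\theta'|\le(h+o(1))/\sqrt n$. The likelihood ratio of their sampling laws is

$$L=\prod_i\Big(1-\frac{(\theta'-\theta)\,u'(X_i)}{1-\theta u'(X_i)}\Big)\prod_j\Big(1-\frac{(\theta'-\theta)\,v'(Y_j)}{1-\theta v'(Y_j)}\Big).$$

Under the sampling law of $T_\theta$, the fractions are independent, centred and uniformly $O(n^{-1/2})$. Their variances sum to at most

$$\frac{(\theta'-\theta)^2}{1-\tau}\Big(qn\int u'^2+pn\int v'^2\Big)\le\mu_0^2+o(1),\qquad \mu_0^2=\frac{h^2pqV}{1-\tau}.$$

Inequality (6) says exactly that $\mu_0<2z$.

Pass to a subsequence on which the sum of the variances converges to some $\mu^2\le\mu_0^2$. A second-order expansion of the logarithm and Lindeberg's theorem give $\ln L\to N(-\mu^2/2,\mu^2)$ in law. The total variation distance $E(1-L)_+$ therefore tends to

$$2\Phi(\mu/2)-1\le 2\Phi(\mu_0/2)-1<1-2\delta.$$

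Since the sequences were arbitrary, (ii) holds for all large $n$. □

**Theorem 1** *For every measure $M$ and every region $R$, $\kappa_M(R)\ge\kappa_{AUC}(R)=\kappa^*(R)$.*

**Proof:** We first show that $\kappa_{AUC}(R)\le\kappa^*(R)$. Let $\kappa>\kappa^*(R)$. Write $\kappa=64pq\,z'^2V'$ with $z'>z$ and $V'>V(R)$, and let $U=\{D:V(D)<V'\}$.

Consider any sequence of $(\kappa/n)^{1/4}$-improvements $(A_n,B_n)$ in $U$, and use the threshold $(|A_n|+|B_n|)/2$. By Lemma 1(a), its distance from each of the two areas is at least $z'\sqrt{V'/(pqn)}$. By compactness and Lemma 2(a), both error probabilities have upper limit at most $\Phi(-z')<\delta$. Hence AUC resolves all these improvements for large $n$.

For the lower bound we may assume $V(R)>0$. Take $0<\kappa<\kappa^*(R)$ and any neighbourhood $U$ of $R$. Let $T_\theta$ be the drift of $R$, and put

$$B=R,\qquad E=T_\tau^{-1}R\supseteq R.$$

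Lemma 5(a) gives $|E|-|R|=\tau V+O(\tau^2)$ and $|R|-|T_\tau R|=O(\tau)$. Fix $\tau$ so small that $\Delta=|E|-|R|$ satisfies (6) and all regions between $T_\tau R$ and $E$ lie in $U$.

Suppose that, for some large $n$, $M_n$ resolves every $(\kappa/n)^{1/4}$-improvement in $U$. Lemma 5(b) then gives $R=T_\tau E\rhd R$, contrary to Lemma 3. So $\kappa_M(R)\ge\kappa^*(R)$ for every measure, including AUC. □

One could instead ask only that the better classifier usually get the higher value. The rate is unchanged, and the constant of AUC is again optimal as the error probability tends to zero.

**Corollary 2** *Let $0<\alpha<1/4$ and $V(R)>0$. Consider the requirement that, for all large $n$ and every $(\kappa/n)^{1/4}$-improvement in some neighbourhood of $R$, the better classifier gets the strictly higher value with probability at least $1-\alpha$ on independent test sets. A measure can meet this requirement only if $\kappa\ge64pq\,z_{\sqrt\alpha}^2V(R)$. AUC meets it if $\kappa>32pq\,z_\alpha^2V(R)$. The ratio of these bounds tends to one as $\alpha\to0$.*

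**Proof:** Put $\delta=\sqrt\alpha$. For an improvement $(A,B)$, let $c$ be the least value of $M_n$ with $P_B(M_n>c)\le\delta$. Then $P_B(M_n\ge c)>\delta$. By independence, $P_A(M_n\le c)\,P_B(M_n\ge c)\le\delta^2$. So $A\rhd B$, and Theorem 1 gives the lower bound.

For AUC, Lemmas 1(a) and 2(a) apply as before. The difference of the two values has mean at least $\sqrt\kappa/(4pq\sqrt n)$, and is asymptotically normal with variance at most $2V'/(pqn)$. Here $V'$ can be taken arbitrarily close to $V(R)$. The last claim follows from $z_\alpha^2\sim2\ln(1/\alpha)$. □

The same lower bound applies to guarantees for all pairs of classifiers on a shared test set. Indeed, two scores that are conditionally independent given the label produce independent lists.

We turn to uniqueness. Lemma 6 treats regions that are almost nested. Lemma 7 shows that the drift brings a pair closer to being nested.

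**Lemma 6** *Suppose that $\kappa_M$ is finite everywhere. Along an infinite set of $n$, let $|R_n\setminus A_n|\to0$ and $|A_n|-|R_n|\ge\gamma>0$. Then $A_n\rhd R_n$ for all large $n$ in this set.*

**Proof:** Cover the compact space of regions by finitely many neighbourhoods from Definition 3. This gives $\kappa,r>0$ such that, for large $n$, $M_n$ resolves every $(\kappa/n)^{1/4}$-improvement between regions at distance at most $r$.

The restriction on the distance can be dropped. Split a nested pair at distance above $r$ into $\lceil1/r\rceil$ equal interpolation steps. Each step adds an area between $r/\lceil1/r\rceil$ and $r$. For large $n$ each step is resolved, by Lemma 1(c), and transitivity applies. So for large $n$, $M_n$ resolves *every* $(\kappa/n)^{1/4}$-improvement.

Fix $0<\eta<\gamma/4$. For $0\le\theta\le\pi/2$, let $S_\theta$ be the distortion whose two distribution functions both have density

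$$\cos^2\theta\ \text{ on }[0,\eta],\qquad 1\ \text{ on }(\eta,1],\qquad \sin^2\theta\ \text{ on }(1,1+\eta].$$

The densities for $\theta$ and $\theta'$ have Hellinger affinity $\rho=1-\eta+\eta\cos(\theta-\theta')$. The total variation distance between the sampling laws is therefore at most

$$\sqrt{1-\rho^{2n}}\le\sqrt{n\eta}\,|\theta-\theta'|.$$

Apply Lemma 4 to $R_n\subseteq E_n=R_n\cup A_n$, with $\ell=\varepsilon=(\kappa/n)^{1/4}$. Use only the cells in $[\eta,1]^2$, on which each $S_\theta$ is a translation. This discards an area of at most $2\eta<\gamma/2$. As in (5), we get $K\ge(2-o(1))\,pq\gamma\sqrt{n/\kappa}$. The distance in condition (ii) is then at most

$$\frac{\pi\sqrt{\eta\kappa}}{4pq\gamma}+o(1),$$

which is below $1-2\delta$ if $\eta$ was chosen small enough. Writing $S=S_{\pi/2}$, we obtain $SE_n\rhd R_n$.

On the square, $S(x,y)=((x-\eta)_+,(y-\eta)_+)$, so $SA_n\subseteq A_n$. If $w\in R_n$ and $Sw\notin A_n$, then both coordinates of $w$ exceed $\eta$, and the square with corners $Sw$ and $w$ lies in $R_n\setminus A_n$. That square has area $\eta^2$, which is impossible for large $n$. Hence $SE_n\subseteq A_n$.

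Since vertical sections decrease with $x$,

$$|SE_n|\le(1-\eta)|E_n|\le|A_n|-\eta\gamma+o(1).$$

Lemma 1(c) now gives $A_n\rhd SE_n$ for large $n$. Transitivity completes the proof. □

**Lemma 7** *Let $A$ and $R$ be regions with $|R|<1$ and $|R\setminus A|>0$, and let $T_\theta$ be the drift of $R$. There is $\beta>0$ such that $|T_\tau R\setminus A|\le|R\setminus A|-\beta\tau$ for all small $\tau>0$.*

**Proof:** The vertical section of $T_\tau R$ at $x$ has length at most $f_R(x)-\tau v(f_R(x))$. Therefore

$$|R\setminus A|-|T_\tau R\setminus A|\ \ge\int_0^1\min\{\tau v(f_R),\,(f_R-f_A)_+\}\,dx.$$

After division by $\tau$, the right side tends to $\int_{\{f_R>f_A\}}v(f_R)\,dx$.

Suppose that $f_A<f_R<1$ on a set of positive measure. Then $f_R$ is not almost everywhere in $\{0,1\}$, so $g_R$ is not almost everywhere constant. The concave function $v$ is then positive on $(0,1)$, so the limit is positive and we are done. The same argument with horizontal sections applies if $g_A<g_R<1$ on a set of positive measure.

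Assume that neither case occurs. As $|R\setminus A|>0$, some $y\in(0,1)$ has $g_A(y)<g_R(y)=1$. Every $x>g_A(y)$ then satisfies $f_A(x)<y\le f_R(x)$, so $f_R(x)=1$ for almost all such $x$. Since $f_R$ is nonincreasing, $|R|=1$, a contradiction. □

**Theorem 2** *Suppose that $\kappa_M=\kappa^*$ everywhere. Then for each $\gamma>0$ and all large $n$, $A\rhd B$ whenever $|A|\ge|B|+\gamma$.*

**Proof:** Suppose not. Then along an infinite set of $n$ there are regions with $|A_n|\ge|B_n|+\gamma$ for which $A_n\rhd B_n$ fails. By compactness we may assume $A_n\to A$ and $B_n\to B$. All subsequences below are taken from this set of $n$.

Let $W$ be the set of limits, along subsequences, of regions $D_n$ with $D_n\rhd B_n$. The set $W$ is closed. Interpolating between $B_n$ and the full square gives a region of area $|B_n|+\gamma/3$ that contains $B_n$. So by Lemma 6, $W$ contains a region of area $|B|+\gamma/3$.

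Let $R$ minimize over $W$ the continuous function

$$\Psi(D)=|D|+\frac\gamma3\,|D\setminus A|.$$

Then $|R|\le\Psi(R)\le|B|+2\gamma/3\le|A|-\gamma/3$. Choose $R_n\to R$ along a subsequence, with $R_n\rhd B_n$.

1\) Suppose $|R\setminus A|=0$. Lemma 6, with $\gamma/4$ in place of $\gamma$, gives $A_n\rhd R_n$ for large $n$. Hence $A_n\rhd B_n$, a contradiction.

2\) Suppose $|R\setminus A|>0$. Then $0<|R|<1$, so $V=V(R)>0$. Let $T_\theta$ be the drift of $R$, and take $\beta$ from Lemma 7. Choose $\lambda>1$ and $\kappa$ such that

$$(\lambda-1)V<\gamma\beta/3,\qquad \kappa^*(R)<\kappa<\lambda^2\kappa^*(R).$$

Since $\kappa>\kappa_M(R)$, there is a neighbourhood $U$ of $R$ in which $M_n$ resolves all $(\kappa/n)^{1/4}$-improvements for large $n$.

Fix a small $\tau$ and put $\Delta=\lambda\tau V$, so that (6) holds. Since $|A\setminus R|\ge\gamma/3$, interpolation gives, for large $n$, regions $E_n$ with

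$$R_n\subseteq E_n\subseteq R_n\cup A,\qquad |E_n|=|R_n|+\Delta.$$

All regions between $T_\tau R_n$ and $E_n$ are within $O(\tau)+o(1)$ of $R$, so they lie in $U$. Lemma 5(b) gives $T_\tau E_n\rhd R_n\rhd B_n$.

Pass to a subsequence with $E_n\to E$. Since $T_\tau$ has bounded Jacobian, $T_\tau E_n\to T_\tau E$. Thus $T_\tau E\in W$. By Lemma 5(a),

$$|T_\tau E|\le|R|+(\lambda-1)\tau V+O(\tau^2).$$

Also $E\subseteq R\cup A$, so $T_\tau E\subseteq T_\tau R\cup A$. Lemma 7 then gives $|T_\tau E\setminus A|\le|R\setminus A|-\beta\tau$. Together,

$$\Psi(T_\tau E)\le\Psi(R)+\tau\big((\lambda-1)V-\gamma\beta/3\big)+O(\tau^2).$$

For small $\tau$ this contradicts the minimality of $R$. □

The regions built in Lemma 4 need not be concave, which leaves room for a better rate on concave curves. The next lemma shows why a better rate is possible: an improvement with a small area must change the slopes of the curve substantially. Its main step is a classical type of interpolation inequality [Sz.-Nagy, 1941].

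**Lemma 8** *Let $a$ and $b$ be accuracy curves.*

*(a) $|Q(a)-Q(b)|\le7\max|a-b|$.*

*(b) If $a$ is concave, $a\ge b$ and $\max(a-b)\ge\varepsilon$, then $Q(a)-Q(b)\ge\varepsilon^{3/2}/\sqrt2$.*

**Proof:** (a) Let $e=\max|a-b|$. Then $|\bar a-\bar b|\le e$. The first and third terms of (4) therefore change by at most $e$ and $2e$. The majorants have the same endpoints, and their slopes are monotone with values in $[-1,1]$. Integration by parts gives

$$\Big|\int(\bar a'^2-\bar b'^2)\,dt\Big|=\Big|\int(\bar a-\bar b)\,d(\bar a'+\bar b')\Big|\le4e.$$

(b) Since $a$ is concave, $H=a-\bar b$ is nonnegative. It vanishes at both ends. Put $h_1=\max H$ and $h_2=\max(\bar b-b)$, so that $h_1+h_2\ge\varepsilon$. By concavity, $\int H'\bar b'\,dt=-\int H\,d\bar b'\ge0$. Therefore

$$Q(a)-Q(b)\ \ge\int(H+H'^2)\,dt+h_2\ \ge\ 2\int\sqrt H\,|H'|\,dt+h_2\ \ge\ \tfrac83h_1^{3/2}+h_2.$$

As $h_2\le1$, this is at least $h_1^{3/2}+h_2^{3/2}\ge2(\varepsilon/2)^{3/2}$. □

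**Proof of Theorem 3:** (a) Use the threshold halfway between the two population values of $Q$. By Lemmas 2(b) and 8, it suffices that $14e_n<\varepsilon^{3/2}/\sqrt2$. This holds when $n>1568\ln(4/\delta)\,\varepsilon^{-3}$.

(b) We construct a cycle of smooth concave curves. Put

$$r=\tfrac12\min(p,q),\qquad s=\tfrac{16}3\varepsilon,\qquad m=\big\lfloor\sqrt{r/(7s)}\big\rfloor,\qquad \omega(t)=t(1-t),$$

with $\varepsilon$ small enough that $m\ge2$. Let $t_k=1/4+k/(2m)$, $\chi_0=0$ and $\chi_m=1$. For $0<k<m$, let $\chi_k$ equal $1$ on $[0,t_k]$, equal $0$ on $[t_{k+1},1]$, and equal $\cos^2(\pi m(t-t_k))$ in between. For $0\le j,k\le m$, define

$$a_{k,j}(t)=q+(p-q)t+r\,\omega(t)+s\,\omega(t)\big(\chi_k(t)-j/m\big).$$

The function $\omega(\chi_k-j/m)$ is continuously differentiable, with derivative bounded by $1+\pi m/4\le2m$. Its second derivative is bounded almost everywhere by $2+2\pi m+\pi^2m^2/2\le14m^2$. Since $7m^2s\le r$, we get

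$$-1\le-4r\le a_{k,j}''\le0,\qquad |a_{k,j}'-(p-q)|\le\min(p,q).$$

So each $a_{k,j}$ is the accuracy curve of a smooth concave region $D_{k,j}$, and its densities (2) are at least $1/2$.

We have $\chi_k\ge\chi_{k-1}$, with difference $1$ at $t_k$, and $\omega(t_k)\ge3/16$. Thus $D_{k,k-1}$ is an $\varepsilon$-improvement on $D_{k-1,k-1}$.

Next, the slopes of $a_{k,k-1}$ and $a_{k,k}$ differ by at most $s/m$. By (2), the $\chi^2$ divergence is at most $s^2/(2m^2p^2)$ for one positive example and $s^2/(2m^2q^2)$ for one negative example. The Kullback–Leibler divergence for the whole test set is therefore at most $ns^2/(2m^2pq)$. By Pinsker's inequality, $D_{k,k}\approx D_{k,k-1}$ whenever

$$n<4pq(1-2\delta)^2m^2/s^2.$$

In that case Lemma 3 gives $D_{m,m-1}\rhd D_{0,0}$. But $D_{0,0}=D_{m,m}\approx D_{m,m-1}$, and regions related by $\approx$ cannot be resolved. So the displayed inequality fails. Since $m^2\ge r/(28s)$, we conclude that $n\ge c_1\varepsilon^{-3}$.

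(c) Let $acc_A$ have slope $p$ on $[0,p]$ and slope $-q$ on $[p,1]$. Then $|A|=3/4$, so $V(A)>0$. For $\varepsilon=(c_2/n)^{1/4}$ and large $n$, define $B_n$ by

$$acc_{B_n}=\min(acc_A,\ q+p^2-\varepsilon).$$

Both regions are concave, $A$ is an $\varepsilon$-improvement on $B_n$, and (3) gives $|A|-|B_n|=\varepsilon^2/(4p^2q^2)$. By Lemma 2(a), AUC can resolve these pairs for infinitely many $n$ only if

$$\sqrt{pqn}\,(|A|-|B_n|)=\frac{\sqrt{c_2}}{4(pq)^{3/2}}\ \ge\ 2z\sqrt{V(A)}.$$

This is false for small $c_2$.

Finally, consider an $\varepsilon$-improvement between smooth regions. If the difference of the accuracy curves is largest at $t_0$, then it is at least $\varepsilon-(t-t_0)^2$ everywhere. It vanishes at both ends, so its integral is at least $\frac43\varepsilon^{3/2}$. By (3) and Lemma 2(b), AUC resolves the pair when $2e_n<\frac43\varepsilon^{3/2}$, which is the stated condition. □

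## 5 Conclusions

We have compared AUC with every single-number measure of a ranked list. No measure needs fewer examples, asymptotically, to resolve all $\varepsilon$-improvements near a given ROC curve. Any measure that matches AUC everywhere must also adopt its ordering of classifiers. The slow rate $\varepsilon^{-4}$ is thus the price of using one number. When ROC curves are concave, the price falls to $\varepsilon^{-3}$, and it is attained by a measure that combines AUC with the calibrated Brier score.

These are worst-case results in which all cutoffs count equally. Another measure can be preferable for a known type of improvement, or for strongly correlated classifiers on a shared test set. The exact constant for concave curves and the case of more than two classes remain open.
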